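\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Witness halfspace approximation method for convex optimization with many nonsmooth constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex problems in $n$ variables with $m$ nonsmooth functional constraints that are evaluated one at a time. For such problems, the method SHAM of Singh and Necoara has rate $\Oh(1/\sqrt{k})$ for a convex objective and $\Oh(1/k)$ for a strongly convex one. We introduce the Witness Halfspace Approximation Method (WHAM), in which each constraint keeps a private point and all constraints share their halfspace approximations. WHAM reaches relative accuracy $\eps$ in optimality and feasibility with $\Ot(n+m\eps^{-2/3}+\sqrt{m}\,\eps^{-1})$ expected oracle calls. The best earlier bound known to us is $\Ot(\min\{mn,\ m\eps^{-2/3}+\eps^{-2}\})$. Once the number of calls $k$ exceeds $\Ot(n)$, the error is therefore $\Ot(\sqrt{m}/k+(m/k)^{3/2})$ in the convex case and $\Ot(m/k^2+(m/k)^3)$ in the strongly convex case. Together with a lower bound, this determines the oracle complexity, up to logarithms, for all $m$, all $n$ and all $\eps\ge n^{-3/4}$.
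\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} control, classification and signal design lead to convex programs with so many constraints that checking all of them at every iteration dominates the cost of a method. We consider
\begin{equation}\label{eq:prob}
\begin{array}{rl}
f^*= & \min\limits_{x\in\Y}\ f(x)\\
& \text{subject to } h_j(x)\le 0\quad\forall j\in[m],
\end{array}
\end{equation}
where $f,h_j:\R^n\to\R$ are convex, possibly nondifferentiable, and $\Y$ is a known closed convex set. An \emph{oracle call} returns the value and a subgradient of one of these functions at one point. We ask how many calls are needed to solve \eqref{eq:prob}.

\medskip
\noindent\textbf{Related work.} Random feasibility methods \cite{Ned:11,NecSin:22} alternate a step on $f$ with a step on one sampled constraint. Our starting point is the method SHAM of Singh and Necoara \cite{SinNec:24}, which makes two calls per iteration. For smooth $f$, under linear regularity and bounded (sub)gradients, they state the rate $\Ot(1/\sqrt{k})$ for both the expected optimality gap and the expected squared distance to the feasible set. For strongly convex $f$ their rates are $\Oh(1/k)$ and $\Oh(1/k^2)$, respectively. Later variants use several feasibility steps per iteration \cite{ChaNed:26} or adapt the sampling distribution \cite{Mul:26}.

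The strongest general bounds come from two other families. Cutting plane methods \cite{Lev:65,Vai:96,BerVem:04} need only $\Ot(n)$ cuts, but finding each cut may take $m$ calls. Clarkson's sampling technique \cite{Cla:95} also has a term $mn$. Ball acceleration \cite{CJJS:21,Asi:21} minimizes a maximum of $m$ Lipschitz functions with $\Ot(m\eps^{-2/3}+\eps^{-2})$ calls, and applies to \eqref{eq:prob} by bisection. This is optimal when the dimension is unrestricted \cite{CJJS:21}. For $\eps<n^{-1/2}$, however, the term $\eps^{-2}$ exceeds the cost $\Ot(n)$ of handling a single function. We know of no earlier method that combines the $\Ot(n)$ cuts of the first family with the $\Ot(\eps^{-2/3})$ passes over the constraints of the second.

\medskip
\noindent\textbf{Contributions.} Our results are as follows; see Table~\ref{table}.\\
$(i)$ We give an algorithm, WHAM, that always returns an $\eps$-solution and makes
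\[
\Ot\big(n+m\eps^{-2/3}+\sqrt{m}\,\eps^{-1}\big)
\]
calls in expectation. The last two terms are the bound obtained in \cite{CJJS:21} for functions with $\Oh(1/\eps)$-Lipschitz gradients. Thus that smoothness assumption can be removed at an additive cost $\Ot(n)$.\\
$(ii)$ Under the regularity condition of \cite{SinNec:24}, and after $\Ot(n)$ calls, both $|f-f^*|$ and the \emph{unsquared} distance to the feasible set are $\Ot(\sqrt m/k+(m/k)^{3/2})$. For strongly convex $f$ they are $\Ot(m/k^2+(m/k)^3)$. Smoothness of $f$ is not used.\\
$(iii)$ For every $m$ and every $\eps\ge n^{-3/4}$, we show that the randomized oracle complexity of \eqref{eq:prob} is $m\eps^{-2/3}+\min\{n,\eps^{-2}\}$, up to logarithms. For example, at $\eps=n^{-3/4}$, a problem with $\sqrt n$ constraints costs no more than a problem with one, up to logarithms.

These gains concern oracle calls. Unlike SHAM, our method needs a bound on the distance to a solution, chooses its sampling probabilities, stores a vector per constraint and computes approximate centroids. We do not claim optimality for $\eps<n^{-3/4}$, and cutting plane methods are preferable when $\eps$ is very small.

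\begin{table}[t]\centering
\caption{Oracle calls, with logarithmic factors omitted.}
\label{table}
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Bound & $m=\sqrt n$ & $m=n$\\
 & & $\eps=n^{-3/4}$ & $\eps=1/n$\\ \hline
Subgradient & $m\eps^{-2}$ & $n^2$ & $n^3$\\
Cutting planes & $mn$ & $n^{3/2}$ & $n^2$\\
Ball accel. \cite{Asi:21} & $m\eps^{-2/3}+\eps^{-2}$ & $n^{3/2}$ & $n^2$\\
WHAM & $n+m\eps^{-2/3}+\sqrt m/\eps$ & $n$ & $n^{5/3}$\\ \hline
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Content.} Section II states the assumptions and reduces \eqref{eq:prob} to a feasibility task. Section III describes WHAM, and Section IV analyzes it. Section V contains the lower bound. The lemmas are proved in the Appendix.

\section{Notations and key assumptions}
\noindent Let $\X$ be the feasible set of \eqref{eq:prob}, and let $B(x,R)$ denote a closed Euclidean ball. For $H\succ0$ we write $\|a\|_H=\langle a,Ha\rangle^{1/2}$. If a call to $\varphi$ at $y$ returns the subgradient $g$, we put
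\[
l_\varphi(z;y)=\varphi(y)+\langle g,z-y\rangle .
\]
The symbol $\Ot$ hides logarithmic factors.

\begin{assumption}\label{as:basic}
We know $x_0\in\Y$ and $R,B_f,B_h>0$ such that $\Y_R=\Y\cap B(x_0,R)$ contains a solution $x^*$ of \eqref{eq:prob}. At points of $\Y_R$, the subgradients of $f$ have norm at most $B_f$, and those of each $h_j$ have norm at most $B_h$.
\end{assumption}

\noindent If $\nabla f$ is $L_f$-Lipschitz, as in \cite{SinNec:24}, one can take $B_f=\|\nabla f(x_0)\|+L_fR$. We call $x\in\Y$ an \emph{$\eps$-solution} if
\begin{equation}\label{eq:sol}
f(x)-f^*\le\eps B_fR,\qquad \max_{j\in[m]}h_j(x)\le\eps B_hR .
\end{equation}
The regularity condition of \cite{SinNec:24} is needed only to pass from \eqref{eq:sol} to distances and two-sided bounds.

\begin{assumption}\label{as:reg}
There is $c>0$ with $\dist(x,\X)\le c\max_j\max\{h_j(x),0\}$ for all $x\in\Y$.
\end{assumption}

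\begin{lemma}\label{lem:reg}
Let Assumption \ref{as:basic} hold, and let $f$ be $\mu$-strongly convex on $\Y$, with $\mu\ge0$. Then, for all $x\in\Y$,
\[
f(x)-f^*\ge\frac\mu2\|x-x^*\|^2-B_f\,\dist(x,\X).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent Our algorithm solves the following normalized task.

\smallskip
\noindent\textbf{Task (F).} We are given $\delta\in(0,1/3]$, a compact convex set $Z$ with $0\in Z\subseteq B(0,1)$, and $M\ge2$ convex functions $\varphi_j$ whose subgradients on $Z$ have norm at most one. Either return $x\in Z$ with $\max_j\varphi_j(x)\le3\delta$, or report \emph{infeasible}. The latter answer is allowed only if $\max_j\varphi_j>0$ everywhere on $Z$.

\begin{lemma}\label{lem:bis}
Under Assumption \ref{as:basic}, for $\eps\in(0,1/2]$, an $\eps$-solution in $\Y_R$ is obtained by solving $\Oh(\log(1/\eps))$ instances of (F) with $M=m+1$ and $\delta=\eps/6$.
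\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent The case $Z=\{0\}$ is trivial. Otherwise we work in the linear span of $Z$, so that $Z$ has nonempty interior and dimension at most $n$.

\section{Algorithm}
\noindent Fix the parameters
\begin{align}
&\Lambda=1+\log M,\qquad \lambda=\Lambda/\delta^2,\nonumber\\
&\tau=\min\big\{(\lambda\Lambda)^{-1/3},\,(M/\lambda)^{1/2}\big\}\le 1/2,\nonumber\\
&\nu=n+\lambda\tau+\lambda\Lambda\tau^2,\qquad D=2\nu\log(4/\delta),\label{eq:par}\\
&N=\lceil\tau^{-1}\log(1/\delta)\rceil,\qquad b_t=\delta+(1-\tau)^t.\nonumber
\end{align}
Let $\gamma$ be the probability measure on $Z$ with density proportional to $\exp(-\nu\|z\|^2/2)$. For a closed convex set $P\subseteq Z$, put
\[
\Phi(P)=-\log\gamma(P).
\]
When $\gamma(P)>0$, let $\bar v_P$ and $\bar H_P$ be the mean and covariance of $\gamma$ conditioned on $P$. We fix any rule that supplies approximations $v_P,H_P$ with
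\begin{equation}\label{eq:approx}
\|v_P-\bar v_P\|_{\bar H_P^{-1}}\le\tfrac18,\qquad
\tfrac12\bar H_P\preceq H_P\preceq\bar H_P .
\end{equation}
We also fix a test that declares $P$ \emph{small} whenever $\Phi(P)>D$, and never when $\Phi(P)\le D/2$. These operations involve an explicit log-concave density and need no oracle calls. They may be done exactly; the tolerances leave room for the random walk estimates of \cite{BerVem:04,LovVem:06}.

The state of WHAM consists of a counter $t$, a localization set $P$, an iterate $x$, and a \emph{witness} $w_j$ for each function. The witnesses satisfy $\varphi_j(w_j)\le b_t$. We will keep them close to $x$, so that they certify its quality. For the current state, define
\begin{equation}\label{eq:s}
e_j=w_j-x,\qquad
s_j=\begin{cases}\|e_j\|_{H_P},&\text{if }\|e_j\|_{H_P}\ge\tau/\nu,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Define also the weights and sampling probabilities
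\begin{align}
p_j&=\exp\big(\lambda(1-\tau)^2\|e_j\|^2\big),\nonumber\\
q_j&=\frac13\Big(\frac1M+\frac{p_j}{\sum_ip_i}+\frac{p_js_j}{\sum_ip_is_i}\Big).\label{eq:q}
\end{align}
If all $s_i$ vanish, the last fraction is replaced by $1/M$. The following routine proposes a new witness for one function.

\begin{algorithm}[H]
\caption{Trial$(j)$}
\begin{algorithmic}
\STATE Set $Q=P$ and $u=v_P$.
\STATE If $s_j>0$, replace $u$ by $v_P-H_Pe_j/(8s_j)$.
\LOOP
\STATE Call $\varphi_j$ at $y=(1-\tau)w_j+\tau u$.
\STATE If $\varphi_j(y)\le b_{t+1}$, return $(y_j,Q_j)=(y,Q)$.
\STATE Cut: $Q\leftarrow Q\cap\{z: l_{\varphi_j}(z;y)\le\delta\}$.
\STATE If $Q$ is small, stop WHAM and report \emph{infeasible}.
\STATE Set $u=v_Q$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{(WHAM)}
\begin{algorithmic}
\STATE If $\max_j\varphi_j(0)>1$, report \emph{infeasible}.
\STATE Set $t=0$, $P=Z$ and $x=w_1=\dots=w_M=0$.
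\WHILE{$t<N$}
\STATE With probability $1-1/M$, make a \emph{probe}:
\STATE \quad Sample $j\sim q$, run Trial$(j)$, and set $P\leftarrow Q_j$.
\STATE Otherwise, make a \emph{sweep}:
\STATE \quad Run Trial$(j)$ for every $j$, all from the same state.
\STATE \quad Put $x^+=(1-\tau)x+\tau v_P$.
\STATE \quad Put $\Psi^+=\sum_j\exp(\lambda\|y_j-x^+\|^2)$.
\STATE \quad If $\Psi^+\le eM$, \emph{accept}:
\STATE \qquad $x\leftarrow x^+$, $\ w_j\leftarrow y_j$ for all $j$, $\ t\leftarrow t+1$.
\STATE \quad In either case, set $P\leftarrow\bigcap_jQ_j$.
\STATE \quad If $P$ is small, stop and report \emph{infeasible}.
\ENDWHILE
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\noindent Testing a level at a convex combination comes from accelerated level methods \cite{Lan:15}, and exponential weights on constraints appear in \cite{Cla:95,CJJS:21}. Separate inner certificates for the components of a problem are used, in a different form, in \cite{Don:22}.

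\emph{The main new ingredient is the first choice of $u$ in a trial.} It pulls $w_j$ toward $x$, yet it is central enough that a failed test removes a constant fraction of the mass of $P$. If failures are frequent under $q$, probes find cuts at constant expected cost. If they are rare, the successful pulls compensate for the drift of the witnesses whose tests fail. A sweep can then be accepted although some constraints reject their proposed points.

\section{Convergence analysis of WHAM}
\noindent We first record how the center of a set responds to cuts.

\begin{lemma}\label{lem:geo}
Let $Q\subseteq P\subseteq Z$ be closed and convex, with $\gamma(P)>0$. Put $\kappa=\Phi(Q)-\Phi(P)$.\\
$(i)$ We have $H_P\preceq\bar H_P\preceq I/\nu$.\\
$(ii)$ If $\|u-v_P\|_{H_P^{-1}}\le1/8$, then $u\in P$. If also $u\notin Q$, then $\kappa\ge1/9$.\\
$(iii)$ If $1/9\le\kappa<\infty$, then, for every vector $a$,
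\[
\|v_Q-v_P\|^2\le\frac{5\kappa}{\nu},\qquad
\langle a,v_Q-v_P\rangle\le47\kappa\|a\|_{H_P}.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent For a given state, let $\kappa_j=\Phi(Q_j)-\Phi(P)$ be the progress that Trial$(j)$ would make, and put
\[
\bar\kappa=\sum_jq_j\kappa_j .
\]
When WHAM reports \emph{infeasible}, we assign to $\Phi$ the terminal value $D+1$. Accordingly, $\kappa_j=D+1-\Phi(P)$ for a trial that stops the algorithm. With this convention, $\Phi$ is nondecreasing along a run and stays in $[0,D+1]$. The numbers $\kappa_j$ are used only in the analysis.

\begin{lemma}\label{lem:inv}
All points used by WHAM lie in $Z$, and every state satisfies
\begin{equation}\label{eq:inv}
\varphi_j(w_j)\le b_t,\qquad \sum_j e^{\lambda\|e_j\|^2}\le eM,\qquad \|e_j\|\le\delta .
\end{equation}
Trial$(j)$ makes at most $1+9\kappa_j$ calls, and $\kappa_j\ge1/9$ if it makes a cut. Any answer of WHAM is a correct answer to (F).
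\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent Next, we bound the drift of a single witness.

\begin{lemma}\label{lem:drift}
Suppose that Trial$(j)$ does not stop the algorithm, and let $d_j=\|y_j-x^+\|^2-(1-\tau)^2\|e_j\|^2$. If $\kappa_j=0$, then $d_j\le-\tau s_j/10$. If $\kappa_j>0$, then
\begin{align}
d_j&\le94\tau s_j\kappa_j+99\tau^2\kappa_j/\nu,\label{eq:d1}\\
d_j&\le2\tau\delta\sqrt{5\kappa_j/\nu}+5\tau^2\kappa_j/\nu.\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\noindent We can now prove the main recurrence. It shows that a sweep is accepted unless probes are productive or some trial makes large progress.

\begin{theorem}\label{th:rec}
Let $K=\nu/(45\lambda\Lambda\tau^2)$ and $\eta=1/12000$. Suppose that, in the current state, no trial stops the algorithm and $\max_j\kappa_j\le K$. Then
\begin{equation}\label{eq:rec}
\Psi^+\le\sum_jp_j\Big[1+\lambda\tau s_j\Big(200\kappa_j-\frac1{20}\Big)+200\tau\kappa_j\Big].
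\end{equation}
If in addition $\bar\kappa\le\eta$, a sweep from this state is accepted.
\end{theorem}

\begin{proof}
By definition, $\Psi^+=\sum_jp_je^{\lambda d_j}$. We bound $e^{\lambda d_j}$ by the bracket in \eqref{eq:rec}.

First let $\kappa_j=0$. Lemma \ref{lem:geo}$(i)$ and \eqref{eq:inv} give $s_j\le\delta/\sqrt\nu$, so
\[
(\lambda\tau s_j)^2\le\lambda\Lambda\tau^2/\nu\le1 .
\]
Since $e^{-a}\le1-a/2$ on $[0,1]$, Lemma \ref{lem:drift} gives $e^{\lambda d_j}\le1-\lambda\tau s_j/20$, as required.

Now let $\kappa_j>0$, so that $1/9\le\kappa_j\le K$. We have $5\tau^2K/\nu=\delta^2/(9\Lambda^2)$. Hence \eqref{eq:d2} yields
\[
\lambda d_j\le\frac{\Lambda}{\delta^2}\Big(\frac{2\delta^2}{3\Lambda}+\frac{\delta^2}{9\Lambda^2}\Big)\le1 .
\]
For $a\le1$ we have $e^a\le1+2\max\{a,0\}$. Using \eqref{eq:d1} and $\lambda\tau\le\nu$, we get
\[
e^{\lambda d_j}\le1+188\lambda\tau s_j\kappa_j+198\tau\kappa_j .
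\]
This is at most the bracket, because $12\kappa_j\ge1/20$. Thus \eqref{eq:rec} holds.

Assume that $\bar\kappa\le\eta$. By \eqref{eq:q},
\[
\sum_jp_js_j\kappa_j\le3\eta\sum_jp_js_j,\qquad
\sum_jp_j\kappa_j\le3\eta\sum_jp_j .
\]
As $600\eta=1/20$, the terms of \eqref{eq:rec} containing $s_j$ have a nonpositive sum. Therefore $\Psi^+\le(1+\tau/20)\sum_jp_j$. Finally, concavity of $a\mapsto a^{(1-\tau)^2}$ and \eqref{eq:inv} give
\[
\frac1M\sum_jp_j\le\Big(\frac1M\sum_je^{\lambda\|e_j\|^2}\Big)^{(1-\tau)^2}\le e^{1-\tau}.
\]
Hence $\Psi^+\le Me^{1-\tau+\tau/20}\le eM$.
\end{proof}

\subsection{Convergence rates for convex objective}

\begin{theorem}\label{th:convex}
Let Assumption \ref{as:basic} hold, let $\eps\in(0,1/2]$, and put $\Lambda=1+\log(m+1)$. Combined with Lemma \ref{lem:bis}, WHAM returns an $\eps$-solution $\hat x\in\Y_R$ with probability one. Its expected number of oracle calls is
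\begin{equation}\label{eq:main}
\Oh\Big(\Big[n+m\Big(\frac\Lambda\eps\Big)^{2/3}+\frac{\sqrt{m\Lambda}}{\eps}\Big]\log^2\frac1\eps\Big),
\end{equation}
with an absolute constant. If Assumption \ref{as:reg} also holds, then, without knowledge of $c$,
\begin{align*}
\dist(\hat x,\X)&\le\eps cB_hR,\\
|f(\hat x)-f^*|&\le\eps\max\{1,cB_h\}B_fR .
\end{align*}
\end{theorem}

\begin{proof}
Consider one instance of (F). An \emph{iteration} is a probe or a sweep. Let $\bar\kappa^{(i)}$ be the value of $\bar\kappa$ at the start of iteration $i$. Sums over $i$ run over the iterations performed. Their terms are nonnegative, so expectations and sums can be interchanged without assuming termination.

An iteration is a probe with probability at least $1/2$. Conditionally on the past, it therefore increases $\Phi$ by at least $\bar\kappa^{(i)}/2$ in expectation. The total increase is at most $D+1$, so
\begin{equation}\label{eq:sumk}
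\E\sum_i\bar\kappa^{(i)}\le2(D+1).
\end{equation}
In particular, the expected number of iterations with $\bar\kappa^{(i)}>\eta$ is at most $2(D+1)/\eta$.

Consider a sweep made when $\bar\kappa^{(i)}\le\eta$. By Theorem \ref{th:rec}, it stops the algorithm, or is accepted, or increases $\Phi$ by at least $\max_j\kappa_j>K$. Every run contains at most $1+N+D/K$ such sweeps. Each iteration is a sweep with probability $1/M$, independently of the past. Hence the total number $J$ of iterations satisfies
\begin{equation}\label{eq:iters}
\E J\le M(1+N+D/K)+2(D+1)/\eta .
\end{equation}

By Lemma \ref{lem:inv} and $q_j\ge1/(3M)$, the conditional expected number of calls in an iteration is at most
\[
\sum_jq_j(1+9\kappa_j)+\frac1M\sum_j(1+9\kappa_j)\le2+36\bar\kappa .
\]
Add the $M$ initial calls, and use \eqref{eq:sumk} and \eqref{eq:iters}. The expected total is $\Oh(MN+MD/K+D)$. By \eqref{eq:par}, this is
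\[
\Oh\Big(\Big[\frac M\tau+M\lambda\Lambda\tau^2+n+\lambda\tau\Big]\log\frac1\delta\Big).
\]
The choice of $\tau$ gives
\begin{align*}
&M/\tau\le M(\lambda\Lambda)^{1/3}+\sqrt{M\lambda},\\
&M\lambda\Lambda\tau^2\le M(\lambda\Lambda)^{1/3},\qquad \lambda\tau\le\sqrt{M\lambda}.
\end{align*}
Since $\lambda=\Lambda/\delta^2$, Lemmas \ref{lem:bis} and \ref{lem:inv} now give correctness and \eqref{eq:main}. The last two claims follow from \eqref{eq:sol}, Assumption \ref{as:reg} and Lemma \ref{lem:reg} with $\mu=0$.
\end{proof}

\noindent To read \eqref{eq:main} as a rate, fix an expected budget of $k\ge Cn\log^2k$ calls, with $C$ a large absolute constant. The budget suffices for
\[
\eps=\Ot\Big(\frac{\sqrt m}{k}+\Big(\frac mk\Big)^{3/2}\Big),
\]
whenever this value is at most $1/2$. The dimension enters only through the threshold on $k$.

\subsection{Convergence rates for strongly convex objective}
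\noindent Under strong convexity, the usual restarts on balls of halving radius square the rate.

\begin{theorem}\label{th:strong}
Let Assumptions \ref{as:basic} and \ref{as:reg} hold, and let $f$ be $\mu$-strongly convex on $\Y$, with $\mu>0$ and $c$ known. For $0<\zeta\le B_f^2/(2\mu)$, put
\[
G=B_f(1+cB_h),\qquad \chi=G^2/(\mu\zeta).
\]
Restarted WHAM returns, with probability one, $\hat x\in\Y_R$ such that
\[
\max\Big\{|f(\hat x)-f^*|,\ B_f\dist(\hat x,\X),\ \frac\mu2\|\hat x-x^*\|^2\Big\}\le\zeta .
\]
Its expected number of calls is
\[
\Oh\big([\,n+m\Lambda^{2/3}\chi^{1/3}+\sqrt{m\Lambda\chi}\,]\log^3\chi\big).
\]
\end{theorem}

\begin{proof}
Put $R_i=2^{1-i}B_f/\mu$ and $\eps_i=\mu R_i/(8G)\le1/4$. Strong monotonicity of $\partial f$ gives $\|x_0-x^*\|\le R_0$.

Suppose that $x_i\in\Y_R$ and $\|x_i-x^*\|\le R_i$. Apply the first part of Theorem \ref{th:convex} with $(\Y_R,x_i,R_i,\eps_i)$ in place of $(\Y,x_0,R,\eps)$, and call the output $x_{i+1}$. By \eqref{eq:sol} and Assumption \ref{as:reg},
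\begin{align*}
f(x_{i+1})-f^*&\le\eps_iB_fR_i,\\
B_f\dist(x_{i+1},\X)&\le\eps_iB_fcB_hR_i .
\end{align*}
The right-hand sides add up to $\mu R_i^2/8$. By Lemma \ref{lem:reg}, all three errors in the statement are at most $\mu R_i^2/8$ at $x_{i+1}$. In particular, $\|x_{i+1}-x^*\|\le R_{i+1}$.

Stop after the first stage with $\mu R_i^2/8\le\zeta$. There are $\Oh(\log\chi)$ stages. Each has $\mu R_i^2\ge2\zeta$, and thus $\eps_i^{-2}\le32\chi$. Summing \eqref{eq:main} over the stages completes the proof.
\end{proof}

\noindent With an expected budget of $k\ge Cn\log^3k$ calls, this gives $\zeta=(G^2/\mu)\,\Ot(m/k^2+(m/k)^3)$, whenever that value lies in the stated range.

\section{Lower bound}
\noindent The bound $\Omega(m\eps^{-2/3})$ of \cite{CJJS:21} lets the dimension be as large as the construction requires. To assess \eqref{eq:main}, we need it for $n$ as small as about $\eps^{-4/3}$. We obtain this by combining the randomly assigned chain of \cite{CJJS:21} with a homogeneous form of the wall function of Bubeck et al.\ \cite{Bub:19}.

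\begin{theorem}\label{th:lower}
Let $S\ge1$ be an integer and $T=2S+1$. Suppose that $n\ge16T^2\log(4mn)$ and $\eps\le T^{-3/2}/12$. Any randomized algorithm that finds an $\eps$-solution with probability at least $2/3$ on all instances makes, on some instance, at least $mS/48$ constraint calls in expectation. The instance satisfies Assumption \ref{as:reg} with $c=1$, and its objective can be chosen linear or strongly convex quadratic.
\end{theorem}

\begin{proof}
\emph{Construction.} Write $x=(z,w)\in\R^{n-1}\times\R$. Draw a uniformly random orthonormal system $a_1,\dots,a_T$ in $\R^{n-1}$, and independent uniform indices $j_1,\dots,j_T\in[m]$. Write $z_i=\langle a_i,z\rangle$, and let $z_0$ denote the constant $T$. Define $g_i(z)=(z_{i-1}-z_i)/2$ and
\[
W_r(z)=\max\Big\{\langle y,z\rangle:\|y\|\le\tfrac1T,\ |\langle y,a_i\rangle|\le\tfrac1{T^2}\ \forall i\le r\Big\}.
\]
Put $R=T^{3/2}$, $x_0=0$ and $\Y=\{(z,w):\|z\|^2\le R^2/2\}$. For any $0\le\mu\le1/(4R^2)$, let
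\begin{align*}
f(x)&=w+\tfrac\mu2\|x\|^2,\\
h_j(x)&=\max\big(\{W_T(z)\}\cup\{g_i(z):j_i=j\}\big)-w .
\end{align*}
If $W_T$ attains the maximum, the oracle uses the maximizer $y$ of least norm. Otherwise it uses the maximal $g_i$ of least index. We can take $B_f=B_h=2$. Increasing $w$ restores feasibility, so $c=1$.

Let $F=\max\{W_T,g_1,\dots,g_T\}\ge0$. The point $z^\circ=\sum_i(T-i)a_i$ has $\|z^\circ\|^2\le R^2/3$, $g_i(z^\circ)=1/2$ and $W_T(z^\circ)\le1/2$. Thus $(z^\circ,1/2)$ is feasible and $f^*\le5/8$. A minimizer has $0\le w\le1$, so it lies in $B(0,R)$. By \eqref{eq:sol}, every $\eps$-solution satisfies
\begin{equation}\label{eq:gap}
F(z)\le5/8+4\eps R<1 .
\end{equation}

\emph{A simulated oracle.} Start with $r=0$. Answer a call to $h_j$ using $W_r$ in place of $W_T$, and using only those $g_i$ with $j_i=j$ and $i\le r+1$. If $j=j_{r+1}$, increase $r$ by one after answering. End the simulation when $r=S$ or when the algorithm attempts more than $mS/16$ constraint calls.

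At any time, let $z^\perp$ be the component of $z$ orthogonal to $a_1,\dots,a_r$. Call a query or the output \emph{regular} if $|z_i|\le\|z^\perp\|/T$ for all $i>r$. Given the simulated past and $a_1,\dots,a_r$, each later $a_i$ is uniform on the unit sphere of a space of dimension at least $n/2$. By the spherical cap bound \cite{Ball:97}, each of these inequalities fails with probability at most $2e^{-n/(4T^2)}\le2(4mn)^{-4}$. There are at most $mT^2\le mn$ inequalities in all. So all points are regular, except with probability at most $1/128$.

At a regular point, the simulated answer is the true one. Indeed, the least-norm maximizer for $W_r(z)$ lies in the span of $a_1,\dots,a_r,z^\perp$. By regularity it is feasible for $W_T(z)$, so it is also the least-norm maximizer there. Taking $y$ parallel to $z^\perp$ shows that
\begin{equation}\label{eq:wall}
W_T(z)\ge\|z^\perp\|/T\ge|z_i|\quad\forall i>r .
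\end{equation}
Hence $g_i(z)\le W_T(z)$ for $i\ge r+2$, and these functions do not affect the answer.

A regular output with $r<S$ is not an $\eps$-solution. By \eqref{eq:wall},
\[
T=z_{r+1}+2\sum_{i\le r+1}g_i(z)\le(2r+3)F(z)\le TF(z),
\]
which is incompatible with \eqref{eq:gap}.

\emph{Counting.} While $r$ is fixed, the simulated answers reveal nothing about $j_{r+1}$ except that it has not been queried. So this stage ends within $m/8$ calls with probability at most $1/8$. To reach $r=S$ within $mS/16$ calls, at least $S/2$ stages must be that short. By Markov's inequality, this has probability at most $1/4$.

The algorithm therefore succeeds within $mS/16$ calls with probability at most $1/4+1/128<1/3$. It must make more calls with probability at least $1/3$. Averaging over the instances proves the claim.
\end{proof}

\noindent Taking $\mu=1/(4R^2)$ and $\zeta=1/6$ in this construction gives $\chi=\Theta(T^3)$. Thus the term $m\chi^{1/3}$ in Theorem \ref{th:strong} is also necessary in these dimensions.

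\begin{corollary}
There is an absolute $\eps_0>0$ such that the following holds for all $m,n$ and $n^{-3/4}\le\eps\le\eps_0$. Under Assumption \ref{as:basic}, the minimax expected number of calls needed to find an $\eps$-solution with probability $2/3$ is
\[
m\eps^{-2/3}+\min\{n,\eps^{-2}\},
\]
up to factors polylogarithmic in $mn$.
\end{corollary}

\begin{proof}
We have $\sqrt m/\eps\le m\eps^{-2/3}+\eps^{-4/3}\le m\eps^{-2/3}+n$. So Theorem \ref{th:convex} gives the upper bound when $\eps\le n^{-1/2}$.

For larger $\eps$, use \cite[Theorem 4]{Asi:21}. For $\delta<1/(2\log M)$, it finds a $\delta$-minimizer of $\max_j\varphi_j$ on $Z$ with probability $1/2$, using $\Ot(M\delta^{-2/3}+\delta^{-2})$ expected calls. Repeating it and evaluating the outputs solves (F) with sufficiently small error probability, and Lemma \ref{lem:bis} applies.

For the lower bound, randomized minimization of one $1$-Lipschitz convex function on the unit ball needs $\Omega(\min\{n,\eps^{-2}\})$ calls \cite{BGP:17}. Theorem \ref{th:lower}, with the largest admissible $S$, gives $\Omega(m\eps^{-2/3}/\sqrt{\log(4mn)})$.

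If no $S$ is admissible, then $\eps^{-2/3}=\Oh(\sqrt{\log(4mn)})$, and the bound $\Omega(m)$ suffices. To see that bound, take $f=0$ on the unit ball and let all constraints be identically $-1$, except for one at a random position. Let that one be $1/2\pm\langle a,x\rangle$, with a fixed unit vector $a$ and a random sign. Until it is queried, the probability of success is at most $1/2$.
\end{proof}

\appendix
\noindent(1) \textit{Proof of Lemma \ref{lem:reg}:} By optimality, there is $g\in\partial f(x^*)$ with $\langle g,y-x^*\rangle\ge0$ for all $y\in\X$. Let $y$ be the projection of $x$ onto $\X$. Then
\begin{align*}
f(x)-f^*-\tfrac\mu2\|x-x^*\|^2&\ge\langle g,x-x^*\rangle\\
&\ge\langle g,x-y\rangle\ge-B_f\dist(x,\X).
\end{align*}

\noindent(2) \textit{Proof of Lemma \ref{lem:bis}:} Put $Z=(\Y_R-x_0)/R$ and, for $j\in[m]$,
\[
\varphi_j(z)=\frac{h_j(x_0+Rz)}{B_hR},\qquad
\tilde f(z)=\frac{f(x_0+Rz)-f(x_0)}{B_fR}.
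\]
The normalized optimal value $\tilde f^*$ lies in $[-1,1]$. For a level $\ell$, solve (F) with $\varphi_{m+1}=\tilde f-\ell$. The answer \emph{infeasible} implies $\ell<\tilde f^*$, so the level $1$ yields a point.

Bisect $[-1,1]$, keeping a lower end $\ell_-\le\tilde f^*$ and an upper end $\ell_+$ at which a point was returned. Stop when $\ell_+-\ell_-\le\eps/2$. The point $z$ returned at $\ell_+$ satisfies $\varphi_j(z)\le\eps/2$ for $j\in[m]$, and $\tilde f(z)\le\ell_++\eps/2\le\tilde f^*+\eps$. Hence $x_0+Rz$ is an $\eps$-solution.

\medskip
\noindent(3) \textit{Proof of Lemma \ref{lem:geo}:} We use two standard facts. First, a density proportional to $e^{-\nu\|z\|^2/2}$ times a log-concave function has covariance at most $I/\nu$ \cite{BraLie:76}. This proves $(i)$. Second, a real log-concave variable $\xi$ with mean zero and variance one has density at most one and satisfies
\[
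\mathbb P(\xi\ge0)\ge1/e,\qquad \mathbb P(|\xi|>a)\le e^{1-a}\quad\forall a\ge0;
\]
see \cite[Section 5]{LovVem:07}. Below, $V$ has the law of $\gamma$ conditioned on $P$. Its one-dimensional marginals are log-concave.

$(ii)$ By \eqref{eq:approx}, $\|u-\bar v_P\|_{\bar H_P^{-1}}\le1/4$. Every open halfspace whose boundary passes through $u$ therefore contains $V$ with probability at least $1/e-1/4>1/9$. A closed convex set that excludes $u$ is disjoint from one such halfspace. Applied to $P$, this shows that $u\in P$. Applied to $Q$, it gives $\kappa\ge\log(9/8)\ge1/9$.

$(iii)$ The first fact applies to every exponential tilt of $V$. So the Hessian of the log-Laplace transform of $V$ is at most $I/\nu$, and
\[
\E e^{\langle a,V-\bar v_P\rangle}\le e^{\|a\|^2/(2\nu)} .
\]
The event $V\in Q$ has probability $e^{-\kappa}$. Jensen's inequality, conditioned on this event, gives
\[
\langle a,\bar v_Q-\bar v_P\rangle\le\kappa+\|a\|^2/(2\nu).
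\]
With $a=\nu(\bar v_Q-\bar v_P)$ we get $\|\bar v_Q-\bar v_P\|^2\le2\kappa/\nu$. Using \eqref{eq:approx}, part $(i)$ and $\kappa\ge1/9$,
\[
\|v_Q-v_P\|\le\frac{\sqrt{2\kappa}+1/4}{\sqrt\nu}\le\sqrt{\frac{5\kappa}\nu}.
\]

For the second inequality, fix $a\ne0$ and put $\xi=\langle a,V-\bar v_P\rangle/\|a\|_{\bar H_P}$. Then
\[
\E[\xi^2\mid V\in Q]\le\int_0^\infty\! 2r\min\{1,e^{\kappa+1-r}\}\,dr\le(\kappa+3)^2 .
\]
Hence both $\langle a,\bar v_Q-\bar v_P\rangle$ and $\|a\|_{\bar H_Q}$ are at most $(\kappa+3)\|a\|_{\bar H_P}$. By \eqref{eq:approx} and $1\le9\kappa$,
\[
\langle a,v_Q-v_P\rangle\le\Big(\frac98(\kappa+3)+\frac18\Big)\sqrt2\,\|a\|_{H_P}\le47\kappa\|a\|_{H_P}.
\]

\medskip
\noindent(4) \textit{Proof of Lemma \ref{lem:inv}:} At each call of a trial, $\|u-v_Q\|_{H_Q^{-1}}\le1/8$ for the current $Q$. So $u\in Q\subseteq Z$ by Lemma \ref{lem:geo}$(ii)$, and all points remain in $Z$ by convexity. The first two relations in \eqref{eq:inv} hold initially, and they are tested before the witnesses are changed. The second implies $\lambda\|e_j\|^2\le\Lambda$, which is the third.

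Suppose that a test fails at $y$, and let $l=l_{\varphi_j}(\cdot\,;y)$. Then
\[
(1-\tau)l(w_j)+\tau l(u)=\varphi_j(y)>b_{t+1}=(1-\tau)b_t+\tau\delta .
\]
Since $l(w_j)\le\varphi_j(w_j)\le b_t$, we get $l(u)>\delta$. The cut thus excludes $u$, and it raises $\Phi$ by at least $1/9$. The same holds for a final cut under the terminal convention, since every set that is not small has $\Phi\le D$. This proves the claims about $\kappa_j$.

If WHAM returns $x$, then $t=N$ and
\[
\varphi_j(x)\le\varphi_j(w_j)+\|e_j\|\le b_N+\delta\le3\delta\quad\forall j .
\]
Finally, suppose that some $z^\circ\in Z$ has $\max_j\varphi_j(z^\circ)\le0$. Then $\max_j\varphi_j(0)\le1$. On $Z^\circ=z^\circ+(\delta/2)(Z-z^\circ)$ every $\varphi_j$ is at most $\delta$, so no cut removes a point of $Z^\circ$. The density of $\gamma$ varies on $Z$ by a factor of at most $e^{\nu/2}$. Hence
\[
\Phi(Z^\circ)\le n\log(2/\delta)+\nu/2\le D/2 .
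\]
No set is then declared small, and WHAM does not report \emph{infeasible}.

\medskip
\noindent(5) \textit{Proof of Lemma \ref{lem:drift}:} Let $u$ be the last point chosen in the trial, and put $\Delta=u-v_P$. Then $y_j-x^+=(1-\tau)e_j+\tau\Delta$, so
\begin{equation}\label{eq:dj}
d_j=2\tau(1-\tau)\langle e_j,\Delta\rangle+\tau^2\|\Delta\|^2 .
\end{equation}
Let $\kappa_j=0$, so that no cut was made. If $s_j=0$, then $\Delta=0$. Otherwise $\langle e_j,\Delta\rangle=-s_j/8$, and $\|\Delta\|^2\le1/(64\nu)$ by Lemma \ref{lem:geo}$(i)$. Using $\tau\le1/2$ and $\tau/\nu\le s_j$, we obtain
\[
d_j\le-\tau s_j/8+\tau s_j/64\le-\tau s_j/10 .
\]
Let $\kappa_j>0$. Then $\Delta=v_{Q_j}-v_P$. Lemma \ref{lem:geo}$(iii)$ and \eqref{eq:s} give
\[
\langle e_j,\Delta\rangle\le47\kappa_j(s_j+\tau/\nu),\qquad\|\Delta\|^2\le5\kappa_j/\nu .
\]
Substitution in \eqref{eq:dj} proves \eqref{eq:d1}. Using $\langle e_j,\Delta\rangle\le\delta\|\Delta\|$ instead proves \eqref{eq:d2}.

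\begin{thebibliography}{00}

\bibitem{Asi:21}
H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, ``Stochastic bias-reduced gradient methods,'' {\it Advances in Neural Information Processing Systems}, 2021, arXiv:2106.09481.

\bibitem{Ball:97}
K. Ball, ``An elementary introduction to modern convex geometry,'' in {\it Flavors of Geometry}, 1--58, Cambridge University Press, 1997.

\bibitem{BerVem:04}
D. Bertsimas and S. Vempala, ``Solving convex programs by random walks,'' {\it Journal of the ACM}, vol. 51, 540--556, 2004.

\bibitem{BraLie:76}
H.J. Brascamp and E.H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' {\it Journal of Functional Analysis}, vol. 22, 366--389, 1976.

\bibitem{BGP:17}
G. Braun, C. Guzm\'an and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' {\it IEEE Transactions on Information Theory}, vol. 63, 2017, arXiv:1407.5144.

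\bibitem{Bub:19}
S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' {\it Advances in Neural Information Processing Systems}, 2019, arXiv:1906.10655.

\bibitem{CJJS:21}
Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, ``Thinking inside the ball: near-optimal minimization of the maximal loss,'' {\it Conference on Learning Theory}, 2021, arXiv:2105.01778.

\bibitem{ChaNed:26}
A. Chakraborty and A. Nedi\'c, ``Randomized feasibility methods for constrained optimization with adaptive step sizes,'' arXiv:2601.20076, 2026.

\bibitem{Cla:95}
K.L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' {\it Journal of the ACM}, vol. 42, 488--499, 1995.

\bibitem{Don:22}
S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' {\it Advances in Neural Information Processing Systems}, 2022.

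\bibitem{Lan:15}
G. Lan, ``Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization,'' {\it Mathematical Programming}, vol. 149, 1--45, 2015.

\bibitem{Lev:65}
A.Yu. Levin, ``On an algorithm for the minimization of convex functions,'' {\it Soviet Mathematics Doklady}, vol. 6, 286--290, 1965.

\bibitem{LovVem:06}
L. Lov\'asz and S. Vempala, ``Fast algorithms for logconcave functions: sampling, rounding, integration and optimization,'' {\it IEEE Symposium on Foundations of Computer Science}, 57--68, 2006.

\bibitem{LovVem:07}
L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' {\it Random Structures and Algorithms}, vol. 30, 307--358, 2007.

\bibitem{Mul:26}
E. M\"uller, N. Dimitrieski, M.-A. Belabbas and C. Ebenbauer, ``Adaptive constraint sampling for stochastic gradient methods in constrained optimization,'' arXiv:2611.17076, 2026.

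\bibitem{NecSin:22}
I. Necoara and N.K. Singh, ``Stochastic subgradient for composite convex optimization with functional constraints,'' {\it Journal of Machine Learning Research}, vol. 23, no. 265, 1--35, 2022.

\bibitem{Ned:11}
A. Nedi\'c, ``Random algorithms for convex minimization problems,'' {\it Mathematical Programming}, vol. 129, no. 2, 2011.

\bibitem{SinNec:24}
N.K. Singh and I. Necoara, ``Stochastic halfspace approximation method for convex optimization with nonsmooth functional constraints,'' arXiv:2412.02338, 2024.

\bibitem{Vai:96}
P.M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' {\it Mathematical Programming}, vol. 73, 291--341, 1996.

\end{thebibliography}
\end{document}
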